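# Compressive sensing with convolutional generators of arbitrary width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Un-trained convolutional generators regularize compressive sensing even when they have more weights than the image has pixels. Heckel's recovery guarantee, in contrast, requires more measurements than weights. We remove this requirement. Consider a ReLU generator of any width and depth that upsamples a seed with $n_0$ pixels and norm $\xi$ by linear interpolation, in dimension $D\le3$. If its path norm is at most $\rho$, then $O(n_0(\xi\rho/\delta)^{D/2})$ Gaussian measurements suffice for stable recovery with slack $\delta$. A convex program attains this guarantee in polynomial time, and variable-density Fourier sampling attains it up to logarithmic factors. For wide generators with well-conditioned seeds, the number of measurements is optimal up to a constant among all measurement matrices and decoders. With learned filters, the optimal exponent changes from $D/2$ to $2$.

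## 1 Introduction

This paper concerns the reconstruction of an image $x^*\in\mathbb R^n$ from $m<n$ measurements
$$y=Ax^*+\eta,$$
where $A$ is known and $\eta$ is noise. One approach that needs no training data is to fit the weights $\mathbf C$ of a convolutional generator $G(\mathbf C)$ to $y$, with the input of the generator held fixed [UVL18, Vee18, HH19].

Heckel [Hec19, Thm. 1] gave a guarantee for this approach, building on Bora et al. [BJPD17]. Take a generator with $d$ layers, $N$ weights and a seed of norm at most $\xi$, and let $A$ be Gaussian with $m=\Omega(Nd\log(d\xi\mu/\delta))$ rows. Then any $\epsilon$-approximate minimizer of $\|y-AG(\mathbf C)\|_2$ over $\|\mathbf C\|_2\le\mu$ obeys
$$\|G(\hat{\mathbf C})-x^*\|_2\le6\min_{\|\mathbf C\|_2\le\mu}\|G(\mathbf C)-x^*\|_2+3\|\eta\|_2+2\epsilon+2\delta.\tag{1}$$
The same paper identifies what this leaves unexplained. In experiments, recovery succeeds when $N$ exceeds $m$, and fixed filters do better than learned ones with equally many weights. Moreover, (1) presupposes the solution of a non-convex problem.

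Jagatap and Hegde [JH19] analyze projected gradient descent. Their measurement bound, for two layers, also grows with the number of weights, and each step uses a non-convex projection. Algebraic covering bounds [ZK23] count weights as well. The closest result on overparameterization is due to Heckel and Soltanolkotabi [HS20]. They show that gradient descent recovers smooth signals with a wide generator that has one hidden layer and stays near its linearization. The lower bounds in [LS20, KKP19] concern specially built generators that are optimized over their input.

We treat deep generators of any width, without linearization. Our contributions are the following.

- We extend (1) from the Euclidean ball to the larger path-norm ball, and cap the number of measurements by a quantity that does not involve $N$, $d$ or $n$.
- We show that a convex program attains the guarantee with that number of measurements. This also holds, up to logarithms, for Fourier measurements.
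- We prove a matching lower bound for all measurement matrices and decoders.
- We determine the corresponding exponent for learned filters, which is strictly larger.

## 2 Convolutional generators

Let $D\in\{1,2,3\}$, let $d\ge1$, and let $L$ be a positive multiple of $4$. A channel of layer $i$ is a function on the periodic grid $\Gamma_i=(\mathbb Z/2^iL\mathbb Z)^D$, which has $n_i$ points. We put $n=n_d$. The seed $B_0\in\mathbb R^{n_0\times k_0}$ has operator norm $\|B_0\|\le\xi$, and $\sigma$ denotes its $n_0$-th singular value. The letters $C,c$ denote positive absolute constants, and subscripts indicate further dependence.

**Fixed interpolation filters.** In one dimension, linear interpolation is given by
$$(Jx)(2u)=x(u),\qquad (Jx)(2u+1)=\tfrac12\big(x(u)+x(u+1)\big).$$
In $D$ dimensions, $J$ applies this map along each axis, and $U=2^{-D/2}J$ has norm one. The *interpolating generator* is
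$$B_{i+1}=\operatorname{relu}(UB_i\mathbf C_i)\quad(0\le i<d),\qquad G(\mathbf C)=B_d\mathbf c_d.\tag{2}$$
This is the form of the deep decoder used in the proof of (1).

**General filters.** More generally, let the channels be
$$b_{i+1,j}=\operatorname{relu}\Big(\sum_lW_{ilj}b_{il}\Big),\qquad G(\mathbf C)=B_d\mathbf c_d,\tag{3}$$
where each $W_{ilj}$ ranges over a linear space $\mathcal W_i$ of operators with $\dim\mathcal W_i\le\ell$. This covers fixed or learned filters with $\ell$ taps, with or without upsampling. The *learned-filter generator* is the case where each layer upsamples by inserting zeros, and then convolves with a free filter whose support contains $\{0,1\}^D$.

**Path norm.** Following [NTS15], define
$$\|\mathbf C\|_{\rm path}=\sum_{j_1,\dots,j_d}\Big(\sum_l\|W_{0lj_1}\|^2\Big)^{1/2}\|W_{1j_1j_2}\|\cdots\|W_{d-1,j_{d-1}j_d}\|\,|\mathbf c_d(j_d)|,$$
and let $\mathcal R(\rho)=\{G(\mathbf C):\|\mathbf C\|_{\rm path}\le\rho\}$. For (2), the Cauchy–Schwarz and AM–GM inequalities give
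$$\|\mathbf C\|_{\rm path}\le\|\mathbf c_d\|_2\prod_{i<d}\|\mathbf C_i\|_F\le\Big(\frac{\|\mathbf C\|_2^2}{d+1}\Big)^{(d+1)/2}.\tag{4}$$

Since the ReLU is positively homogeneous, the size of a channel's incoming weights can be moved to its outgoing weights. This changes neither the output nor the path norm. Doing so from the first layer to the last, we may assume that the weights are *normalized*:
$$\sum_l\|W_{0lj}\|^2\le1,\qquad\sum_l\|W_{ilj}\|\le1\quad(i\ge1),\qquad\|\mathbf c_d\|_1\le\rho.\tag{5}$$

## 3 Image representations with bounded path norm

We first bound the range of the interpolating generator from outside and from inside.

### 3.1 The generated images have small second-order variation

Let $\partial_a^2x(u)=x(u+e_a)-2x(u)+x(u-e_a)$, and define the seminorm
$$\mathrm{TV}_2(x)=\sum_{a=1}^D\|\partial_a^2x\|_1.$$
This is the penalty of Kronecker trend filtering [SWST17].

**Proposition 1.** *For the interpolating generator of any width, every $x\in\mathcal R(\rho)$ obeys*
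$$\mathrm{TV}_2(x)\le\tau:=4D\sqrt n\,4^{-d}\xi\rho.$$

*Proof.* Let $\psi$ be convex, nondecreasing and $1$-Lipschitz. By convexity, $\partial_a^2\psi(x)(u)\ge\theta\,\partial_a^2x(u)$, where $\theta\in[0,1]$ is a subgradient at $x(u)$. Hence the negative part of $\partial_a^2\psi(x)$ is pointwise at most that of $\partial_a^2x$. Second differences sum to zero, so their $\ell_1$-norm is twice that of their negative part. Therefore
$$\mathrm{TV}_2(\psi(x))\le\mathrm{TV}_2(x).\tag{6}$$

Interpolation along axis $a$ halves $\partial_a^2x$ at the old points and gives second difference zero at the new points. Interpolation along another axis commutes with $\partial_a^2$ and at most doubles the $\ell_1$-norm. Thus $\mathrm{TV}_2(Ux)\le2^{D/2-2}\,\mathrm{TV}_2(x)$.

Finally, $\mathrm{TV}_2(B_0w)\le4D\sqrt{n_0}\,\xi\|w\|_2$. By (5), (6) and induction, each channel of layer $i\ge1$ has seminorm at most $4D\sqrt{n_i}\,4^{-i}\xi$. The claim follows from $\|\mathbf c_d\|_1\le\rho$. ∎

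Inequality (6) is a discrete form of Kato's inequality (see [BP04]). For fully connected networks, the closely related fact that depth does not increase second-order variation along lines is due to Nakhleh and Nowak [NN26].

The proposition also accommodates the other ingredients of the deep decoder. Biases do not affect $\mathrm{TV}_2$. The kernel $[1,3,3,1]$ only adds an averaging step. Channel normalization is a shift and a scaling, and is covered if the scale factors are counted as part of the outgoing weights. The sigmoid is a difference of two convex, nondecreasing, $\frac14$-Lipschitz functions, so (6) handles a sigmoid output.

### 3.2 Representational capabilities at every scale

**Proposition 2.** *Suppose that $\sigma>0$ and that each hidden layer of the interpolating generator has at least $(n+1)^d$ channels. Then, for $0\le j\le d$, the set $\mathcal R(\rho)$ contains $J^{d-j}z$ for every $z\in\mathbb R^{\Gamma_j}$ with*
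$$\|z\|_\infty\le c\,\sigma\rho\,4^{-j}/\sqrt n.$$

The factor $4^{-j}$ is optimal. Indeed, stripes $z(u)=\alpha(-1)^{u_1}$ have $\mathrm{TV}_2(J^{d-j}z)=4\alpha n4^{j-d}$, so Proposition 1 forces $\alpha\le D\xi\rho4^{-j}/\sqrt n$.

The proof, in Appendix B, writes an image as an average of coarser images multiplied by periodic sign patterns. A block of $q$ pixels is stored in one number of size $O(\sqrt q)$, as in random access codes with shared randomness [ALMO08]. Maiale [Mai26] uses a related square-root saving for fully connected networks with two hidden layers, which reaches smoothness above $12/5$ in the plane. Proposition 2 corresponds to smoothness exactly $2$.

## 4 Compressive sensing

We consider two estimators. The first minimizes $\|y-AG(\mathbf C)\|_2$ over a set of weights. The second solves
$$\min_x\|y-Ax\|_2\quad\text{subject to}\quad\mathrm{TV}_2(x)\le\tau,\tag{7}$$
with $\tau$ from Proposition 1. This is a second-order cone program with $O(n)$ variables, solvable in polynomial time whatever the size of the network. An *$\epsilon$-minimizer* is a feasible point whose objective is within $\epsilon$ of the infimum.

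### 4.1 Recovery guarantees at any width

Our main result is the following.

**Theorem 1.** *Consider the interpolating generator with $d$ layers and $N$ weights. Let $0<\delta\le\xi\rho$, fix $x^*\in\mathbb R^n$, and let $\mathcal C$ be a nonempty set of weights of path norm at most $\rho$. Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries.*

*(a) Suppose that*
$$m\ge C\min\Big\{N\log\frac{2d\xi\rho}{\delta},\ \ n_0\Big(\frac{\xi\rho}{\delta}\Big)^{D/2}\Big\}.\tag{8}$$
*Then, with probability at least $1-4e^{-cm}$, for every $\eta$ and every $\epsilon$-minimizer $\hat{\mathbf C}$ over $\mathcal C$, the estimate $\hat x=G(\hat{\mathbf C})$ obeys*
$$\|\hat x-x^*\|_2\le4\inf_{\mathbf C\in\mathcal C}\|G(\mathbf C)-x^*\|_2+3\|\eta\|_2+2\epsilon+\delta.\tag{9}$$

*(b) If $m\ge Cn_0(\xi\rho/\delta)^{D/2}$, then with the same probability every $\epsilon$-minimizer $\hat x$ of (7) obeys (9).*

To compare with (1), let $\mathcal C$ be the Euclidean ball of radius $\mu$, and take $\rho$ from (4). For $\delta\le\xi$, the first term in (8) is at most $(d+1)N\log(2d\xi\mu/\delta)$. For $\delta>\xi\rho$, (1) is trivial. So Theorem 1 contains the earlier guarantee for this generator. The first term comes from Heckel's Lipschitz argument, applied to normalized weights.

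The improvement lies in the second term and in part (b). Once $N\ge n$, the condition for (1) asks for more measurements than there are pixels. Theorem 1 asks for fewer than $n$ whenever $\delta\ge C4^{-d}\xi\rho$, however large $N$ is. For planar images, the slack decays like $\xi\rho\,n_0/m$. The second term and part (b) use the network only through Proposition 1, so they extend to the variants listed in Section 3.1.

Program (7) returns an image rather than weights. We make no claim about gradient descent on the weights.

### 4.2 Generators with learned filters

Without the smoothing effect of interpolation, the width can still be removed, at the price of a larger exponent.

**Theorem 2.** *For every generator of the form (3), Theorem 1(a) holds with (8) replaced by*
$$m\ge C\ell^2\big(n_0+\ell d\log(2d)\big)(\xi\rho/\delta)^2.$$

The proof adapts the layer-peeling method of Golowich, Rakhlin and Shamir [GRS18] to layers that mix pixels.

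### 4.3 Are that many measurements necessary?

Neither exponent can be improved.

**Theorem 3.** *Let $0<\delta\le c\sigma\rho$, and suppose that each hidden layer has at least $(n+1)^d$ channels. Let $A\in\mathbb R^{m\times n}$ have any distribution. Suppose that a measurable decoder, given $A$ and $Ax^*$, has error at most $\delta$ with probability at least $1/2$ for each $x^*\in\mathcal R(\rho)$. Then*
$$m\ge c\min\{n,\ n_0(\sigma\rho/\delta)^\gamma\},$$
*where $\gamma=D/2$ for the interpolating generator and $\gamma=2$ for the learned-filter generator.*

A Gaussian seed with $k_0\ge2n_0$ has $\sigma\asymp\|B_0\|$ with high probability. Whenever $\sigma\asymp\xi$, Theorems 1 and 3 show that wide interpolating generators need
$$m\asymp\min\{n,\ n_0(\xi\rho/\delta)^{D/2}\}$$
measurements, with no logarithmic gap. Thus, in the worst case over $\mathcal R(\rho)$, the convex program needs only a constant factor more measurements than the best decoder. For learned filters of bounded size, Theorems 2 and 3 match up to a constant when $d\log(2d)=O(n_0)$.

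For planar images, the cost is therefore linear in $1/\delta$ with fixed filters and quadratic with learned filters. This agrees qualitatively with the experiments in [Hec19].

The lower bounds concern the path-norm ball. We do not determine the optimal exponent for the smaller Euclidean ball, for which $\rho$ in (4) can be exponential in $d$.

### 4.4 Fourier measurements

MRI measures Fourier coefficients. We use variable-density sampling, in the spirit of [KW14]. Put $L_d=2^dL$, index frequencies by integer vectors $\omega\in(-L_d/2,L_d/2]^D$, and write $|\omega|=\max_a|\omega_a|$. Define
$$\lambda_\omega=4\sum_a\sin^2(\pi\omega_a/L_d),\qquad F=\big\lceil L\sqrt{\xi\rho/\delta}\,\big\rceil.$$
For $\delta\le\xi\rho$ we have $F^D\asymp n_0(\xi\rho/\delta)^{D/2}$.

Let $A$ record all unitary Fourier coefficients with $|\omega|\le F$, and $m'$ further coefficients. The frequencies of the latter are drawn independently from the distribution $\nu(\omega)\propto\lambda_\omega^{-2}$ on $\{|\omega|>F\}$, and their rows are scaled by $(m'\nu(\omega))^{-1/2}$. If this set is empty, no further coefficients are needed.

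**Theorem 4.** *In the setting of Theorem 1, use this matrix $A$ with $m'\ge CF^D\log^2(F)\log n$. With probability at least $0.9$, both estimators obey (9) with $11$ in place of $4$.*

Here $\eta$ is the noise in the rescaled measurements. In the setting of Theorem 3 with $\sigma\asymp\xi$, the number of samples is optimal up to the logarithms.

## A Proof of Theorem 1

For $K\subset\mathbb R^n$, let
$$\Theta(K)=\{z/\|z\|_2:z\in K-K,\ \|z\|_2\ge\delta\}.$$
Write $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, where $g$ is standard Gaussian, and put $w(\emptyset)=0$. The first lemma follows the argument of [BJPD17, Lem. 4.3].

**Lemma 1.** *Suppose that $\|Az\|_2\ge4/5$ on $\Theta(K)$. Let $\hat x$ be an $\epsilon$-minimizer of $\|y-Ax\|_2$ over $S\subset K$. Then, for all $\bar x$ in the closure of $S$,*
$$\|\hat x-x^*\|_2\le\|\bar x-x^*\|_2+\tfrac52\|A(\bar x-x^*)\|_2+\tfrac52\|\eta\|_2+\tfrac54\epsilon+\delta.$$

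*Proof.* By continuity we may assume $\bar x\in S$. Either $\|\hat x-\bar x\|_2<\delta$, or
$$\tfrac45\|\hat x-\bar x\|_2\le\|y-A\hat x\|_2+\|y-A\bar x\|_2\le2\|A(\bar x-x^*)\|_2+2\|\eta\|_2+\epsilon.$$
The triangle inequality gives the claim. ∎

We use the matrix deviation inequality [LMPV17]: for any set $T$ of unit vectors, with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in T}\big|\|Az\|_2-1\big|\le C(w(T)+u)/\sqrt m.$$
Let $\bar x$ be a point nearest to $x^*$ in the closure of $S$. Apply the inequality with $u=c\sqrt m$ to $\Theta(K)$ and to the direction of $\bar x-x^*$. If $m\ge Cw(\Theta(K))^2$, then with probability at least $1-4e^{-cm}$, Lemma 1 applies and $\|A(\bar x-x^*)\|_2\le\frac65\|\bar x-x^*\|_2$. On this event,
$$\|\hat x-x^*\|_2\le4\operatorname{dist}(x^*,S)+3\|\eta\|_2+2\epsilon+\delta.\tag{10}$$

Let $K_\tau=\{x:\mathrm{TV}_2(x)\le\tau\}$. By Proposition 1, $G(\mathcal C)\subset\mathcal R(\rho)\subset K_\tau$. We take $S=G(\mathcal C)$ for part (a) and $S=K_\tau$ for part (b). The theorem then follows from the next two lemmas.

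**Lemma 2.** $w(\Theta(\mathcal R(\rho)))^2\le CN\log(2d\xi\rho/\delta)$.

*Proof.* The weights satisfying (5) with $\rho=1$ form the unit ball of a norm on $\mathbb R^N$. On this ball, every hidden channel has Euclidean norm at most $\xi$. If two weight vectors in the ball are at distance $r$, then by induction their channels in layer $i$ differ by at most $i\xi r$, and their outputs by at most $(d+1)\xi r$.

The ball has an $r$-net of size at most $(1+2/r)^N$. Also, $\big\|z/\|z\|_2-z'/\|z'\|_2\big\|_2\le2\|z-z'\|_2/\delta$ whenever $\|z\|_2\ge\delta$ and $z'\ne0$. Hence, for $t\le1$, the set $\Theta(\mathcal R(\rho))$ is covered by
$$\big(1+8(d+1)\xi\rho/(t\delta)\big)^{2N}$$
balls of radius $t$. Dudley's entropy integral gives the claim. ∎

**Lemma 3.** $w(\Theta(K_\tau))^2\le CF^D\le Cn_0(\xi\rho/\delta)^{D/2}$, *with $F$ as in Section 4.4.*

Rates of this kind for smoothness classes go back to Kashin [Kas77]; see also [HPS21]. We give a direct proof for the discrete seminorm.

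*Proof.* Let $\Delta=\sum_a\partial_a^2$. Every $z\in\Theta(K_\tau)$ satisfies
$$\|z\|_2=1,\qquad\|\Delta z\|_1\le2\tau/\delta.\tag{11}$$
The eigenvalues of $-\Delta$ are $\lambda_\omega\asymp(|\omega|/L_d)^2$. Since $D\le3$, for $H\ge1$ we have
$$\Big(\frac1n\sum_{|\omega|>H}\lambda_\omega^{-2}\Big)^{1/2}\le v_H:=\frac{CL_d^2}{\sqrt n}H^{D/2-2},\qquad\frac\tau\delta\,v_H\le CF^2H^{D/2-2}.\tag{12}$$

The frequencies $|\omega|\le F$ contribute at most $(2F+1)^{D/2}$ to the width. For $j\ge0$, put $F_j=2^jF$, and let $P_j$ project onto the frequencies $F_j<|\omega|\le2F_j$. The entries of $h_j=\Delta^{-1}P_jg$ are centered Gaussians with variance at most $v_{F_j}^2$.

Choose a convolution $Q_j$ with $\|Q_j\|_{1\to1}\le3^D$ whose multiplier lies in $[0,1]$, equals $1$ for $|\omega|\le2F_j$, and vanishes for $|\omega|\ge4F_j$. If $8F_j>L_d$, the identity will do. Otherwise take the tensor product of the multipliers
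$$2\big(1-|\omega_a|/(4F_j)\big)_+-\big(1-|\omega_a|/(2F_j)\big)_+.$$
The norm bound holds because Fejér kernels are nonnegative with mass one.

With $z_j=Q_j\Delta z$, we have
$$\langle P_jg,z\rangle=\langle h_j,z_j\rangle,\qquad\|z_j\|_1\le C\tau/\delta,\qquad\|z_j\|_2\le C(F_j/L_d)^2.$$
Split $h_j$ into its entrywise truncation to $[-jv_{F_j},jv_{F_j}]$ and a remainder. Since $\mathbb E(|g_1|-j)_+^2\le e^{-j^2/2}$, the remainder has expected Euclidean norm at most $\sqrt n\,v_{F_j}e^{-j^2/4}$. Pairing the two parts with the two bounds on $z_j$, and using (12), gives
$$\mathbb E\sup_z\langle P_jg,z\rangle\le CF^{D/2}\Big(j\,2^{(D/2-2)j}+2^{Dj/2}e^{-j^2/4}\Big).$$
The sum over $j$ is at most $CF^{D/2}$. ∎

## B Proof of Proposition 2

We use iterated absolutely convex hulls, as in [EW20, NN26]. Put
$$V_0=[-1,1]^{\Gamma_0},\qquad V_{i+1}=\operatorname{conv}\{\pm\operatorname{relu}(Jv):v\in V_i\}.$$
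Let $|x|_i=\inf\{r>0:x\in rV_i\}$, with $\inf\emptyset=\infty$. The sets $V_i$ are compact, convex and symmetric, so $|\cdot|_i$ is subadditive and homogeneous. Moreover,
$$|\operatorname{relu}(Jv)|_{i+1}\le|v|_i,\qquad|\mathbf 1|_i\le1,\qquad|J^tv|_{i+t}\le2|v|_i.\tag{13}$$
For the last bound, write $Jv=\operatorname{relu}(Jv)-\operatorname{relu}(-Jv)$, and note that later ReLUs leave both nonnegative terms unchanged.

By Carathéodory's theorem, each $x\in V_d$ unfolds into a tree with at most $(n+1)^d$ channels per layer. Each leaf $v\in V_0$ equals $B_0w$ with $\|w\|_2\le\sqrt{n_0}/\sigma$. Replacing $J$ by $2^{D/2}U$ shows that $x\in\mathcal R(\sqrt n/\sigma)$. In view of (13), it suffices to prove that
$$\kappa_j:=\sup_{\|x\|_\infty\le1}|x|_j\le C4^j.\tag{14}$$

Below, $M$ is a power of two, and "$M$-periodic" means periodic along every axis. We first construct periodic images, then multiply by periodic masks, and finally obtain a recursion for $\kappa_j$.

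**Lemma 4.** *If $M$ divides $4\cdot2^j$ and $x\in\mathbb R^{\Gamma_j}$ is $M$-periodic, then $|x|_j\le C_M4^j\|x\|_\infty$.*

*Proof.* Assume $\|x\|_\infty\le1$, and put $h=2^j$. Suppose first that $x$ depends on one coordinate only.

For each integer $p\in[0,4h)$ not divisible by $h$, write $p=h(r+\theta)$ with $r$ an integer and $0<\theta<1$. Let $v_p\in V_0$ be the $4$-periodic function of that coordinate with values $-\theta,\,1-\theta,\,0,\,0$ at $r,\dots,r+3$. Then $f_p=\operatorname{relu}(J^jv_p)$ has $|f_p|_j\le2$ and $\|f_p\|_\infty\le1$. Away from the multiples of $h$, its second difference is $1/h$ at $p$ modulo $4h$, and zero elsewhere.

It follows that $x-\sum_ph\,\partial^2x(p)f_p$ is linear between consecutive multiples of $h$, so it equals $J^jv$ for some $v$. The coefficients of the $f_p$ have absolute sum at most $16h^2$, and hence $\|v\|_\infty\le1+16h^2$. Thus $|x|_j\le66h^2$.

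Now let $x$ be general. The case $j=0$ is trivial, so we may assume $j\ge1$ and $M\ge8$. On $(M/2)$-periodic sequences, the $M$ functionals $\chi\mapsto(J\chi)(u)$, $u\in\mathbb Z/M\mathbb Z$, are distinct. Hence a generic $(M/2)$-periodic function $\chi(u)=\sum_a\chi_a(u_a)$ makes $J\chi$ injective on $(\mathbb Z/M\mathbb Z)^D$. Fix one such $\chi$, depending only on $M$ and $D$. By the first part, $|\chi|_{j-1}\le C_M4^j$.

The indicator of each residue class modulo $M$ is a hat function of $J\chi$. It is therefore a combination of three images $\operatorname{relu}(J(\chi-\theta\mathbf 1))$, with coefficients and thresholds bounded by $C_M$. Applying (13) and summing over the classes proves the lemma. ∎

In the next lemma, it is essential that the coefficient of $|v|_{j-1}$ does not depend on $M$.

**Lemma 5.** *Let $M\ge8$ divide $4\cdot2^j$. Let $S\subset\Gamma_j$ be $M$-periodic and contained in one residue class modulo $8$. Then, for all $v\in\mathbb R^{\Gamma_{j-1}}$,*
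$$|\mathbf 1_S\cdot Jv|_j\le2|v|_{j-1}+C_M4^j\|v\|_\infty.$$

*Proof.* We first find an $(M/2)$-periodic $\chi$ such that $J\chi$ vanishes exactly on $S$. Work modulo the periods. The value $(J\chi)(u)$ is the average of $\chi$ over the box $R_u=\prod_a\{\lfloor u_a/2\rfloor,\lceil u_a/2\rceil\}$, and distinct points have distinct boxes. The boxes of distinct points of $S$ are at distance at least $3$, so no box meets two of them.

Fix $u'\notin S$. If $R_{u'}$ meets no $R_u$ with $u\in S$, take $\chi=\mathbf 1_{R_{u'}}$. If it meets one such $R_u$, take $\chi$ supported on $R_u\cup R_{u'}$, with average zero on $R_u$ and nonzero on $R_{u'}$. This is possible because the boxes differ. In both cases, $J\chi$ vanishes on $S$ but not at $u'$.

A generic combination of these functions, suitably scaled, has $J\chi=0$ on $S$ and $|J\chi|\ge2$ elsewhere. There are finitely many patterns $S$ for each $M$, so Lemma 4 gives $|\chi|_{j-1}\le C_M4^j$.

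Assume $\|v\|_\infty\le1$. For real numbers with $|a|\ge1\ge|b|$, we have $\operatorname{relu}(a+b)-\operatorname{relu}(a)=b\,\mathbf 1_{a>0}$. Consequently,
$$\mathbf 1_S\cdot Jv=\sum_{\theta=\pm1}\theta\Big[\operatorname{relu}\big(J(\chi+\theta\mathbf 1+v)\big)-\operatorname{relu}\big(J(\chi+\theta\mathbf 1)\big)\Big].$$
By (13), $|\mathbf 1_S\cdot Jv|_j\le2|v|_{j-1}+4|\chi|_{j-1}+4$. ∎

**Lemma 6.** *For $1\le t\le j$ and $s=2^t$,*
$$\kappa_j\le Cs^{D/2}\kappa_{j-t}+C_s4^j.$$

*Proof.* Let $\phi$ be uniform on $\{\pm1\}^q$, and let $a\in\mathbb R^q$. Khintchine's inequality states that $\mathbb E|\langle z,\phi\rangle|\ge\|z\|_2/\sqrt2$. So the functional $\langle z,\phi\rangle\mapsto\langle z,a\rangle$ has norm at most $\sqrt2\|a\|_2$ on a subspace of $L^1$. By the Hahn–Banach theorem, there is a real function $p$ of $\phi$ with
$$|p|\le\sqrt2\|a\|_2,\qquad\mathbb E[p\,\phi]=a.\tag{15}$$

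Repeated interpolation is given by
$$(J^tp)(u)=\sum_b\Lambda(u-sb)p(b),\qquad\Lambda(u)=\prod_{i=1}^D(1-|u_i|/s)_+.$$
Partition $\Gamma_j$ into the blocks $I_b=sb+\{-s/2,\dots,s/2-1\}^D$, for $b\in\Gamma_{j-t}$. On $I_b$ we have $\Lambda(u-sb)\ge2^{-D}$.

Let $\|x\|_\infty\le1$, and let $\phi$ now be a uniformly random $2s$-periodic sign pattern on $\Gamma_j$. Its signs within one block are independent. Applying (15) to each block gives a number $p_\phi(b)$, depending only on $\phi|_{I_b}$, such that
$$|p_\phi(b)|\le\sqrt2\,2^Ds^{D/2},\qquad\mathbb E[\phi(u)p_\phi(b)]=\frac{x(u)}{\Lambda(u-sb)}\quad(u\in I_b).$$

Suppose that $u\in I_b$, $b'\ne b$ and $\Lambda(u-sb')>0$. Then $b'-b\in\{-1,0,1\}^D$, so $I_b$ and $I_{b'}$ are disjoint modulo $2s$. Hence $\phi(u)$ is independent of $p_\phi(b')$, and their product has mean zero. We obtain the exact identity
$$x=\mathbb E[\phi\cdot J^tp_\phi].$$

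Splitting by sign and by residue class modulo $8$, we can write $\phi$ as a signed sum of $2\cdot8^D$ indicators. Lemma 5 applies to each of them, with $M=4s$ and $v=J^{t-1}p_\phi$. Together with (13), it yields
$$|\phi\cdot J^tp_\phi|_j\le2\cdot8^D\big(4\kappa_{j-t}+C_s4^j\big)\|p_\phi\|_\infty.$$
Averaging over $\phi$ proves the lemma. ∎

Since $D\le3$, we can fix an absolute constant $t$ with $Cs^{D/2}\le s^2/2$. Lemma 6 then gives
$$4^{-j}\kappa_j\le\tfrac12\,4^{-(j-t)}\kappa_{j-t}+C_s\qquad(j\ge t).$$
We have $\kappa_0=1$, and Lemma 6 with $s=2$ bounds $\kappa_1,\dots,\kappa_{t-1}$ by absolute constants. This proves (14), and with it the proposition. ∎

## C Proofs of the additional recovery results

### C.1 Proof of Theorem 2

Let $\mathcal N_0$ be an Auerbach basis of $\mathcal W_0$, so that its elements and its coordinate functionals have norm one. For $i\ge1$, let $\mathcal N_i$ be a $1/(d+1)$-net of the unit ball of $\mathcal W_i$, contained in that ball and of size at most $(2d+3)^\ell$. The ball then lies in $(1+1/d)\operatorname{conv}\mathcal N_i$. Define
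$$X_0=\{B_0w:\|w\|_2\le1\},\qquad X_{i+1}=\operatorname{conv}\Big(\pm\operatorname{relu}\Big(\operatorname{conv}\bigcup_{W\in\mathcal N_i}WX_i\Big)\Big).$$

Under (5), each first-layer pre-activation has the form $\sum_{W\in\mathcal N_0}WB_0w_W$ with $\|w_W\|_2\le1$. By induction, the channels of layer $i$ lie in $\ell(1+1/d)^{i-1}X_i$. Hence
$$\mathcal R(\rho)\subset e\ell\rho X_d,\qquad\Theta(\mathcal R(\rho))\subset(2e\ell\rho/\delta)X_d.\tag{16}$$

For $\lambda>0$, put $\Phi(X)=\mathbb E\exp(\lambda\sup_{x\in X}\langle g,x\rangle)$. This functional is subadditive under unions, and invariant under negation and convex hulls. It has two further properties.

- If $\|W\|\le1$, then $\Phi(WX)\le\Phi(X)$. This is Jensen's inequality, since $W^{\mathsf T}g$ plus a suitable independent centered Gaussian vector is standard Gaussian.
- $\Phi(\operatorname{relu}X)\le\Phi(X)$. To see this, condition on the $|g_i|$ and use the contraction inequality [LT91, (4.20)]. It states that $\mathbb E\Psi(\sup_x\sum_i\varepsilon_i\psi(x_i))\le\mathbb E\Psi(\sup_x\sum_i\varepsilon_ix_i)$ for independent random signs $\varepsilon_i$, convex increasing $\Psi$, and $1$-Lipschitz $\psi$ with $\psi(0)=0$.

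Gaussian concentration for $\|B_0^{\mathsf T}g\|_2$ now gives
$$e^{\lambda w(X_d)}\le\Phi(X_d)\le\big(2(2d+3)^\ell\big)^d\exp\big(\lambda\xi\sqrt{n_0}+\lambda^2\xi^2/2\big).$$
Optimizing over $\lambda$ yields $w(X_d)^2\le C\xi^2(n_0+\ell d\log(2d))$. The theorem follows from (16) and (10). ∎

### C.2 Proof of Theorem 3

We use a standard volume argument.

**Lemma 7.** *Let $q\ge2$ be even, and let $E$ be linear with $\|Ez\|_2\ge\beta\|z\|_2$. Suppose that $E[-\alpha,\alpha]^q\subset\mathcal R(\rho)$ and $\delta\le\alpha\beta\sqrt q/70$. Then a decoder as in Theorem 3 requires $m>q/2$.*

*Proof.* Suppose that $m\le q/2$. Fix $A$ and any randomness of the decoder, and choose a subspace $H\subset\ker(AE)$ of dimension $q/2$. The output of the decoder is constant on each coset of $H$. So the points of a coset on which it succeeds lie in a ball of radius $2\delta/\beta$. The projection of the cube onto $H^\perp$ lies in a ball of radius $\alpha\sqrt q$.

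A ball of radius $r$ in dimension $q/2$ has volume at most $(4\pi er^2/q)^{q/4}$. By Fubini's theorem, the decoder succeeds on a fraction of the cube that is at most
$$\Big(\frac{2\pi e\,\delta}{\alpha\beta\sqrt q}\Big)^{q/2}\le2^{-q}.$$
Averaging over $A$ and the decoder gives a signal with success probability below $1/2$. ∎

*Interpolating generator.* In one dimension, with $s=2^t$, the Gram matrix of $J^t$ is circulant. It has diagonal entries $(2s^2+1)/(3s)$ and two off-diagonal entries $(s^2-1)/(6s)$ in each row. Its eigenvalues are therefore at least $s/3$.

By tensorization and Proposition 2, we may apply Lemma 7 with
$$E=J^{d-j},\qquad q=n_j,\qquad\beta=(2^{d-j}/3)^{D/2},\qquad\alpha=c\sigma\rho4^{-j}/\sqrt n.$$
It gives $m>n_j/2$ whenever $\delta\le c'\sigma\rho4^{-j}$. Take the largest such $j\le d$. Either $n_j=n$, or $4^j>c'\sigma\rho/(4\delta)$. Since $n_j=n_0(4^j)^{D/2}$, the claim follows.

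*Learned-filter generator.* Inserting zeros and convolving with a single unit tap is an isometry that preserves nonnegativity. A composition of $d$ such maps places an image $v\in\mathbb R^{\Gamma_0}$ on any prescribed one of the $2^{Dd}$ residue classes modulo $2^d$. Two channels per layer, carrying the positive and negative parts, do this with path norm at most $2\|v\|_2/\sigma$.

Using $r$ classes in parallel, we see that $\mathcal R(\rho)$ contains a coordinate cube with $q=rn_0$ and $\alpha=\sigma\rho/(2r\sqrt{n_0})$. Lemma 7 with $\beta=1$ gives $m>rn_0/2$ whenever $\delta\le\sigma\rho/(140\sqrt r)$. Taking the largest such $r\le2^{Dd}$ completes the proof. ∎

### C.3 Proof of Theorem 4

We use [BDJR21, Thm. 1.1], with its accuracy parameter set to a small constant. Let $X_1,\dots,X_{m'}$ be independent copies of a random vector $X\in\mathbb C^n$ with $\|X\|_\infty\le a$. Let $T$ be a set of vectors $f$ with $\|f\|_1\le b$ and $\mathbb E|\langle f,X\rangle|^2\le1$. Suppose that $Q\ge\max\{a^2b^2,2\}$ and $m'\ge CQ\log^2(Q)\log(en)$. Then, with probability at least $1-2e^{-cm'/Q}$,
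$$\sup_{f\in T}\Big|\frac1{m'}\sum_i|\langle f,X_i\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le\frac13.$$

If no frequency exceeds $F$, then $A$ is unitary and Lemma 1 applies directly. Otherwise, draw $\omega$ from $\nu$, and let $X$ be the unit Fourier vector of frequency $\omega$ divided by $\lambda_\omega\sqrt{\nu(\omega)}$. By (12), $\|X\|_\infty\le v_F$. Take $T=\Delta\Theta(K_\tau)$. By (11) and (12), we may choose $Q=CF^D$.

We have $|\langle\Delta z,X\rangle|^2=|\hat z(\omega)|^2/\nu(\omega)$, whose mean is $\sum_{|\omega|>F}|\hat z(\omega)|^2\le1$. Adding the low frequencies, we obtain $\|Az\|_2^2\ge2/3>(4/5)^2$ on $\Theta(K_\tau)$, with probability at least $0.99$.

Finally, $\mathbb E\|Av\|_2^2=\|v\|_2^2$ for every fixed $v$. With $\bar x$ as in Appendix A, Markov's inequality gives $\|A(\bar x-x^*)\|_2\le4\|\bar x-x^*\|_2$ with probability at least $15/16$. On both events, Lemma 1 yields (9) with the constant $1+\frac52\cdot4=11$. ∎
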